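\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathcal B}
\newcommand{\cav}{\operatorname{cav}_{I}}
\newcommand{\vex}{\operatorname{vex}_{I\!I}}

\title{The limit value, maxmin and minmax of games with two independent hidden Markov chains and state-independent monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite zero-sum repeated games whose payoff depends on two independent uncontrolled Markov chains. Each player privately receives a partial observation of one chain, and actions are monitored through private random signals whose law does not depend on the states. Gensbittel and Renault proved that the limit value exists when each player sees his own chain perfectly and actions are public. We remove both assumptions. We prove that the values converge as soon as the total variation of the stage weights goes to zero, and that the maxmin and the minmax of the infinite game exist. These three quantities are obtained from one nonrevealing value function, by applying the Mertens--Zamir, $\operatorname{cav}\operatorname{vex}$ and $\operatorname{vex}\operatorname{cav}$ operators on finite sets of long-run types and, if necessary, passing to the limit. This answers the questions of Gensbittel and Renault on state-independent signals, on general evaluations and on the maxmin.

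\medskip
\noindent{\it Key words:} repeated games; incomplete information; hidden Markov chains; imperfect monitoring; limit value; maxmin; Mertens--Zamir system.
\end{abstract}

\section{Introduction}

In the zero-sum repeated games with incomplete information on both sides of Aumann and Maschler \cite{AM}, each player privately learns a type which never changes. When the monitoring of actions does not depend on the types, the long games are described by the value $u$ of the one-stage nonrevealing game. The values of the finitely repeated games converge to the solution of a system of two functional equations involving $u$ (Mertens and Zamir \cite{MZ71}, Mertens \cite{M72}). The infinite game has maxmin $\cav\vex u$ and minmax $\vex\cav u$ (Mertens and Zamir \cite{MZ80}), and these may differ.

Renault \cite{R06} let the private state follow a Markov chain, and proved that the uniform value exists when only one player is informed. Neyman \cite{N08} gave another proof, by a reduction to games with a fixed state, which also allows for signals. The one-sided theory was then extended to informed controllers \cite{R12,GOV} and to general evaluations of the payoffs \cite{RV}.

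Gensbittel and Renault \cite{GR} treated two independent chains, each perfectly observed by one player, with public actions. They proved that the $T$-stage values converge to the solution of the Mertens--Zamir system for the limit value $\hat v$ of a dynamic nonrevealing game. Ziliotto's Tauberian theorems extend this convergence to discounted evaluations \cite{Z16b}, and to evaluations which are close to piecewise constant with a bounded number of pieces \cite{Z18}. Laraki and Renault \cite{LR} extended the Mertens--Zamir system to acyclic gambling games. Some structure is necessary, since general repeated games with signals may have no limit value \cite{Z16a}.

Section 7 of \cite{GR} asks whether the limit value exists under state-independent signals, whether convergence holds for general evaluations, and whether the maxmin equals $\cav\vex\hat v$. We answer the three questions positively, the second one for all evaluations with vanishing total variation. We do so in a larger model, in which a player has only partial observations of his own chain. The chains remain finite, independent and uncontrolled, but nothing else is assumed about them.

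Partial observation changes the nature of the lasting private information. In \cite{GR} it is the recurrence class of the chain. Here a chain which mixes exactly in two steps can leave its observer with private information forever, and the lasting information can take infinitely many values. We describe it by a \emph{long-run type}, the limit law of the player's belief about his own state.

The proof does not use a recursive formula. It compares the game with a classical repeated game with fixed types, one round of which is a long block of stages. The idea of such a reduction is due to Neyman \cite{N08}, for one perfectly observed chain. The main step here is to show that a belief process, and a version of it which restarts independently in each block, can each be simulated from the other without looking ahead. The simulated process has exactly the required law, so errors do not accumulate and no information leaks in the long run. We rely on the results of Mertens and Zamir for fixed types, which are stated below.

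Section 2 gives the model and the results. Section 3 introduces long-run types and the simulation lemmas. Section 4 presents examples and an outline of the proof. Section 5 constructs the nonrevealing value, and Section 6 compares the game with a game with fixed types. Section 7 lists open questions. Section 8 is an appendix containing the remaining proofs, including those of the main theorems.

\section{Model}

We write $\Delta(S)$ for the set of probabilities on $S$, and $\N^*$ for the positive integers. The state sets $K,L$, the action sets $I,J$ and the signal sets $A,B$ are finite and nonempty. We are given a payoff function $g:K\times L\times I\times J\to[-1,1]$, Markov matrices $M$ on $K$ and $N$ on $L$, observation maps $\phi$ defined on $K$ and $\psi$ defined on $L$, and a monitoring kernel $Q:I\times J\to\Delta(A\times B)$.

The chains $(k_t)_{t\ge1}$ and $(l_t)_{t\ge1}$ are independent, with initial laws $p,q$ and transitions $M,N$. At stage $t$, Player 1 observes $\phi(k_t)$ and Player 2 observes $\psi(l_t)$. They simultaneously choose $i_t\in I$ and $j_t\in J$, and Player 1 receives the unobserved payoff $g(k_t,l_t,i_t,j_t)$. Then $(a_t,b_t)$ is drawn according to $Q(i_t,j_t)$, Player 1 is told $a_t$ and Player 2 is told $b_t$. The signal of each player includes his own action.

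Noisy observations of a chain are covered by including the observation in the state. The model of \cite{GR} is the case where $\phi$ and $\psi$ are the identity and $a_t=b_t=(i_t,j_t)$.

Players have perfect recall and may use private random draws. By Kuhn's theorem, this is equivalent to using behavior strategies. Let $g_t(\sigma,\tau)$ be the expected payoff of stage $t$ under the strategies $\sigma,\tau$. For an evaluation $\theta\in\Delta(\N^*)$, put
\[
\gamma_\theta(\sigma,\tau)=\sum_{t\ge1}\theta_t\,g_t(\sigma,\tau),\qquad TV(\theta)=\sum_{t\ge1}|\theta_{t+1}-\theta_t|.
\]
The game with payoff $\gamma_\theta$ is a uniform limit of finite games, so it has a value $v_\theta(p,q)$. We have $\max_t\theta_t\le TV(\theta)$, with equality when $\theta$ is nonincreasing. We write $\gamma_T$ when $\theta$ is uniform on $\{1,\dots,T\}$.

\begin{defi}\label{def:maxmin}
Player 1 \emph{guarantees} $c$ if for every $\varepsilon>0$ there is $\sigma$ with $\liminf_T\inf_\tau\gamma_T(\sigma,\tau)\ge c-\varepsilon$. Player 2 \emph{defends} $c$ if for every $\varepsilon>0$ and every $\sigma$ there is $\tau$ with $\limsup_T\gamma_T(\sigma,\tau)\le c+\varepsilon$. A number with both properties is the \emph{maxmin}. The \emph{minmax} is defined symmetrically. If they exist and coincide, the game has a \emph{uniform value}.
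\end{defi}

Our main result is the following.

\begin{thm}\label{thm:main}
In the model above:
\begin{enumerate}
\item[(i)] there is a function $v$ such that $v_\theta(p,q)\to v(p,q)$ as $TV(\theta)\to0$, uniformly in $(p,q)$;
\item[(ii)] for all $(p,q)$, the maxmin $\underline v(p,q)$ and the minmax $\overline v(p,q)$ exist.
\end{enumerate}
Both statements remain true if $(k_1,l_1)$ has an arbitrary joint law and the two chains make independent transitions afterwards.
\end{thm}

Part (i) covers the $T$-stage games, the discounted games, and all nonincreasing evaluations with $\theta_1\to0$. The weaker condition $\max_t\theta_t\to0$ would not suffice, since a periodic chain can make the payoff alternate between $0$ and $1$.

To describe these quantities, let $R,S$ be finite sets and let $f$ be continuous on $\Delta(R)\times\Delta(S)$. Denote by $\cav f$ its concave envelope in the first variable, and by $\vex f$ its convex envelope in the second. By \cite{MZ71,MZ77}, the system
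\begin{equation}\label{eq:MZ}
w=\cav\min(w,f),\qquad w=\vex\max(w,f)
\end{equation}
has a unique continuous solution $MZ(f)$. It is the largest continuous function $w$ which is convex in the second variable and satisfies $w\le\cav\min(w,f)$. The operators $MZ$, $\cav$ and $\vex$ are monotone and commute with the addition of constants, so they are nonexpansive for $\|\cdot\|_\infty$.

Section 3 defines compact metric spaces $Z_1,Z_2$ of long-run types, and the laws $\mu_p\in\Delta(Z_1)$, $\nu_q\in\Delta(Z_2)$ of the players' types. For finite sets $R\subset Z_1$ and $S\subset Z_2$, Proposition \ref{pro:vhat} defines a nonrevealing value $\hat v$ on $\Delta(R)\times\Delta(S)$. Let $W$ denote the Wasserstein distance.

\begin{thm}\label{thm:char}
For all $(p,q)$, all finite $R\subset Z_1$, $S\subset Z_2$ and all $(\mu,\nu)\in\Delta(R)\times\Delta(S)$, the three numbers
\begin{gather*}
|v(p,q)-MZ(\hat v)(\mu,\nu)|,\\
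|\underline v(p,q)-\cav\vex\hat v(\mu,\nu)|,\qquad|\overline v(p,q)-\vex\cav\hat v(\mu,\nu)|
\end{gather*}
are at most $6\sqrt{W(\mu,\mu_p)}+6\sqrt{W(\nu,\nu_q)}$.
\end{thm}

Finitely supported measures are dense, so this determines $v$, $\underline v$ and $\overline v$. If each player sees his own chain, then $\mu_p$ and $\nu_q$ have finite support, and we obtain exact formulas for every monitoring kernel $Q$.

\begin{cor}\label{cor}
(a) If $\mu_p$ or $\nu_q$ is a Dirac mass, the uniform value exists at $(p,q)$.

(b) In the model of \cite{GR} with recurrent aperiodic chains, let $\hat v^{GR}$ be the nonrevealing limit value defined there on $\Delta(K)\times\Delta(L)$. Then $\underline v=\cav\vex\hat v^{GR}$ and $\overline v=\vex\cav\hat v^{GR}$.
\end{cor}

\section{Preliminaries}

Vectors carry the $L^1$-norm. For a compact metric space $E$, the set $\Delta(E)$ carries the Wasserstein distance $W$ of order one, which makes it compact. Optimal couplings can be chosen measurably in the pair of marginals \cite[Corollary 5.22]{V}. We state everything for Player 1 and use the same notation for Player 2.

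\subsection{Beliefs and long-run types}

Put $X=\Delta(K)$ and $Y=\Delta(L)$. Let $x_t\in X$ be the conditional law of $k_t$ given $\phi(k_1),\dots,\phi(k_t)$, and define $y_t\in Y$ similarly. The support of $x_t$ determines $\phi(k_t)$, so observing $(\phi(k_t))_t$ amounts to observing $(x_t)_t$. Given the observations and actions of both players up to stage $t$, the pair $(k_t,l_t)$ has law $x_t\otimes y_t$. We may therefore take the stage payoff to be the bilinear extension $g(x_t,y_t,i_t,j_t)$. It is $1$-Lipschitz in each belief.

For $c\in\phi(K)$, let $M_c$ be the matrix $M$ with the columns outside $\phi^{-1}(c)$ replaced by zero. For a word $\omega=c_1\dots c_n$ and a row vector $x\in X$, put
\[
M_\omega=M_{c_1}\cdots M_{c_n},\qquad \pi_x(\omega)=\|xM_\omega\|,\qquad x\cdot\omega=xM_\omega/\pi_x(\omega),
\]
where $x\cdot\omega\in X$ is arbitrary if $\pi_x(\omega)=0$. Then $(x_t)$ is a Markov chain whose kernel $P$ moves $x$ to $x\cdot c$ with probability $\pi_x(c)$. Any Markov chain with kernel $P$ is called a \emph{belief chain}. The next estimates go back to Kaijser \cite{K75,K11}.

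\begin{lem}\label{lem:K}
For all $x,x'\in X$ and $n\ge0$, with sums over the words of length $n$,
\[
\sum_\omega|\pi_x(\omega)-\pi_{x'}(\omega)|\le\|x-x'\|,\qquad\sum_\omega\pi_x(\omega)\,\|x\cdot\omega-x'\cdot\omega\|\le2\|x-x'\|.
\]
Consequently $x\mapsto P^n(x,\cdot)$ is $3$-Lipschitz.
\end{lem}

\begin{proof}
The matrices $M_\omega$ are nonnegative and sum to $M^n$, so $\sum_\omega\|(x-x')M_\omega\|\le\|x-x'\|$. This gives the first inequality. The second follows from
\[
\pi_x(\omega)(x\cdot\omega-x'\cdot\omega)=(x-x')M_\omega+(\pi_{x'}(\omega)-\pi_x(\omega))\,x'\cdot\omega .
\]
Hence $P^nf$ is $3$-Lipschitz whenever $f$ is $1$-Lipschitz and $|f|\le1$. These functions suffice to compute $W$, because $X$ has diameter at most $2$.
\end{proof}

A belief chain may have several invariant laws even when $M$ is irreducible and aperiodic, and it may be periodic (see \cite{K75,K11,CvH}). The next proposition, proved in Section \ref{app:period}, shows that one period always suffices. From now on, $d=(|K|!\,|L|!)^2$.

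\begin{pro}\label{pro:period}
There is a continuous map $x\mapsto\Pi(x,\cdot)$ from $X$ to $\Delta(X)$ such that $P^d\Pi=\Pi P^d=\Pi$ and
\[
\delta_m:=\sup_{x\in X}W\big(P^m(x,\cdot),\Pi(x,\cdot)\big)\longrightarrow0\quad\text{as }m\to\infty,\ m\in d\N^*.
\]
\end{pro}

\begin{defi}
The set of \emph{long-run types} of Player 1 is
\[
Z_1=\{z\in\Delta(X):\ \Pi(x,\cdot)=z\text{ for $z$-almost every }x\}.
\]
The set $Z_2\subset\Delta(Y)$ is defined similarly.
\end{defi}

The set $Z_1$ is compact, being the zero set of the continuous function $F(z)=\int W(\Pi(x,\cdot),z)\,z(dx)$. Every $z\in Z_1$ satisfies $z=z\Pi$, and hence $zP^d=z$.

\begin{lem}\label{lem:type}
The random measures $\xi_n=\Pi(x_{1+nd},\cdot)$ converge almost surely to a limit $\xi_\infty\in Z_1$.
\end{lem}

\begin{proof}
Since $P^d\Pi=\Pi$, the process $\int f\,d\xi_n$ is a bounded martingale for every continuous $f$. A countable dense family of functions $f$ gives the convergence. Given the past up to stage $1+nd$, the law of $x_{1+(n+j)d}$ tends to $\xi_n$ as $j\to\infty$. Therefore
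\[
\E F(\xi_n)=\lim_j\E\,W(\xi_{n+j},\xi_n)=\E\,W(\xi_\infty,\xi_n).
\]
Letting $n\to\infty$ gives $\E F(\xi_\infty)=0$.
\end{proof}

We denote by $\mu_p\in\Delta(Z_1)$ the law of $\xi_\infty$, and define $\nu_q\in\Delta(Z_2)$ in the same way.

\subsection{Simulation}

A player who observes a process \emph{simulates} another process if he produces its value at each stage from his observations up to that stage and from independent private draws.

\begin{lem}\label{lem:sim}
Let $z,z'\in\Delta(X)$. From a belief chain $(x_t)$ with initial law $z$, one can simulate a belief chain $(x'_t)$ with initial law $z'$ such that
\[
\E\|x_t-x'_t\|\le6\sqrt{W(z,z')}\qquad\text{for all }t.
\]
The simulation depends measurably on $(z,z')$.
\end{lem}

\begin{proof}
Draw $x'_1$ given $x_1$ according to an optimal coupling of $z$ and $z'$. By Jensen's inequality, it is enough to treat fixed initial points $x,x'$. If $x=x'$ we copy the chain. Otherwise put $\alpha=\sqrt{\|x-x'\|/2}\in(0,1]$. The player reads a sequence of letters with law $\pi_x$. He must write a sequence with law $\pi_{x'}$, and his simulated belief is $x'\cdot\omega$, where $\omega$ is the word written so far.

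Call a word \emph{good} if each of its prefixes $\omega$, itself included, satisfies $\pi_{x'}(\omega)\ge(1-\alpha)\pi_x(\omega)$. Put
\[
\kappa(\omega)=(1-\alpha)\pi_x(\omega)\mathbf 1_{\omega\text{ good}},\qquad\rho(\omega)=\pi_{x'}(\omega)-\kappa(\omega)\ge0.
\]
The player starts in copy mode with probability $1-\alpha$, and in free mode otherwise. In copy mode he writes the letter just read, provided the word read, including this letter, is good. If it is not, he switches at once and forever to free mode. In free mode, having written $\omega$, he writes $c$ with probability proportional to $\rho(\omega c)$.

The probability of having written $\omega$ and being in copy mode is $\kappa(\omega)$. We claim that the probability of having written $\omega$ and being in free mode is $\rho(\omega)$. This holds for the empty word. If it holds for $\omega$, then $\omega$ is written with probability $\pi_{x'}(\omega)$. The probability that $\omega$ is written and that the next letter is produced in free mode is then
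\[
\pi_{x'}(\omega)-\sum_c\kappa(\omega c)=\sum_c\rho(\omega c),
\]
which proves the claim for each $\omega c$. So the output has law $\pi_{x'}$.

Let $U$ be the event that the first $t-1$ letters read do not form a good word. It is a disjoint union of cylinders indexed by minimal words which are not good, and each such word satisfies $\alpha\pi_x(\omega)\le\pi_x(\omega)-\pi_{x'}(\omega)$. By Lemma \ref{lem:K},
\[
\alpha\pi_x(U)\le\pi_x(U)-\pi_{x'}(U)\le\tfrac12\|x-x'\|=\alpha^2 .
\]
Free mode thus has probability at most $2\alpha$ at each stage. Using Lemma \ref{lem:K} for copy mode, we get
\[
\E\|x_t-x'_t\|\le2\|x-x'\|+4\alpha\le8\alpha\le6\sqrt{\|x-x'\|}.\qedhere
\]
\end{proof}

Now fix $t_1,m,T\in\N^*$ and put
\begin{equation}\label{eq:blocks}
t_n=t_1+(n-1)(m+T),\qquad\B_n=\{t_n+m,\dots,t_{n+1}-1\}\qquad(n\ge1).
\end{equation}
Each block $\B_n$ has $T$ stages. The stages in the blocks are called \emph{active}, and the others \emph{idle}.

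Let $(x_t)$ be a belief chain. Let $r$ be a random variable with values in a finite set $R$, conditionally independent of $(x_t)_{t>t_1}$ given $(x_t)_{t\le t_1}$. Let $(z^r)_{r\in R}$ be a family in $\Delta(X)$. A \emph{restarted chain} is a process $(\tilde x_t)$, indexed by the active stages, such that given $r$ its restrictions to the blocks are independent belief chains with initial law $z^r$. Put
\begin{equation}\label{eq:e}
e=\sup_n\E\,W\big(P^m(x_{t_n},\cdot),z^r\big).
\end{equation}

\begin{lem}\label{lem:restart}
Each of the following can be done so that $\E\|x_t-\tilde x_t\|\le6\sqrt e$ at every active stage.
\begin{enumerate}
\item[(a)] From $r$ and $(x_t)$, simulate a restarted chain $(\tilde x_t)$.
\item[(b)] From $r$ and a restarted chain $(\tilde x_t)$, simulate a process $(x_t)$ having the original joint law with $r$. Here the beliefs of the idle stages are only required at the next active stage.
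\end{enumerate}
\end{lem}

\begin{proof}
(a) Condition on $r$, on $x_1,\dots,x_{t_n}$ and on the draws used for the earlier blocks. Then $(x_t)_{t\in\B_n}$ is a belief chain with initial law $P^m(x_{t_n},\cdot)$. Lemma \ref{lem:sim}, with fresh draws, turns it into a belief chain with initial law $z^r$. This conditional law depends only on $r$, so the simulated blocks are independent given $r$. The error bound follows from Jensen's inequality.

(b) Draw $x_1,\dots,x_{t_1}$ from their conditional law given $r$. Suppose that $x_1,\dots,x_{t_n}$ have been built from $r$, the first $n-1$ blocks of $\tilde x$ and private draws, and condition on all these variables. The $n$-th block of $\tilde x$ is still a belief chain with initial law $z^r$. Lemma \ref{lem:sim} turns it into a belief chain $(x_t)_{t\in\B_n}$ with initial law $P^m(x_{t_n},\cdot)$. As soon as $x_{t_n+m}$ is known, draw the intermediate beliefs from the law of a belief chain conditioned on the endpoints $x_{t_n}$ and $x_{t_n+m}$. After the block, draw $x_{t_{n+1}}$ from $P(x_{t_{n+1}-1},\cdot)$.

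By the Markov property, $(x_{t_n},\dots,x_{t_{n+1}})$ is conditionally a belief chain started at $x_{t_n}$. So $(r,(x_t))$ has the original law. The error bound follows as in (a).
\end{proof}

\section{Examples and overview of the proof}

\noindent{\bf Example A: fixed types.} A \emph{game with fixed types} has finite type sets $R,S$, finite action sets $\mathcal I,\mathcal J$ and payoffs $G^{r,s}:\mathcal I\times\mathcal J\to[-1,1]$. The types are drawn once according to $\mu\otimes\nu$, and each player learns his own. After each round the players receive private signals from finite sets. Each signal includes the player's own action, and the joint law of the signals depends only on the two actions.

A family $(\alpha^r)_{r\in R}$ of mixed actions of Player 1 is \emph{nonrevealing} if, against each action of Player 2, the law of Player 2's signal under $\alpha^r$ is the same for all $r$. The definition for Player 2 is symmetric. These families form nonempty polytopes. Hence the one-round game restricted to them has a value $u(\mu,\nu)$, which is Lipschitz.

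\begin{thm}[Mertens and Zamir]\label{thm:MZ}
In a game with fixed types:
\begin{enumerate}
\item[(i)] the maxmin exists and equals $\cav\vex u$, and the minmax exists and equals $\vex\cav u$;
\item[(ii)] the value $V_\theta(\mu,\nu)$ for the evaluation $\theta$ tends to $MZ(u)(\mu,\nu)$ as $\max_n\theta_n\to0$.
\end{enumerate}
\end{thm}

Part (i) is the main result of \cite{MZ80}; see also \cite[Section VI.3]{MSZ}. Part (ii) is proved in \cite{MZ71,M72} for the finitely repeated games. Their method applies to any evaluation, and we give the details in Section \ref{app:MZ}.

\medskip
\noindent{\bf Example B: an observed chain.} Let $\phi$ be the identity, and identify each state with its Dirac mass, so that $x_t=k_t$. The chain $(k_{1+nd})_n$ is absorbed in a recurrence class of $M^d$, and $\xi_\infty$ is the invariant law of that class. Thus $\mu_p$ has finite support. For recurrent aperiodic chains we recover the recurrence classes used in \cite{GR}.

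\medskip
\noindent{\bf Example C: a mixing chain with many types.} This example is of the kind found by Kaijser \cite{K75}. Let $k_t=(o_t,c_t)\in\{0,1\}^2$, where $c_{t+1}$ is a fresh fair coin and $o_{t+1}=o_t+c_{t+1}$ modulo $2$. Player 1 observes $c_t$ only. All entries of $M^2$ equal $1/4$. Yet if Player 1 assigns probability $a$ to $o_1=1$, he assigns probability $a$ or $1-a$ to $o_t=1$ at every stage $t$. Each $a\in[0,1/2]$ gives a different long-run type.

Suppose for instance that $c_1$ is fair, that $o_1=0$ if $c_1=0$, and that $o_1$ is fair if $c_1=1$. Then Player 1 knows $o_t$ either always or never, and Player 2 is not told which.

\medskip
\noindent{\bf Example D: infinitely many types at one prior.} A fair bit is drawn once. Player 1 receives conditionally independent reports on it, each correct with probability $2/3$, until an independent geometric time, and blank reports afterwards. His final belief takes every value $2^n/(1+2^n)$, $n\in\mathbb Z$, with positive probability. So $\mu_p$ has infinite support. This is why Theorem \ref{thm:char} is stated as an approximation.

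\subsection*{Overview of the proof}

After many stages a player knows his long-run type approximately, and he can round it to an element of a finite set. If both belief chains restarted in each block from the laws given by these rounded types, we would have a game with fixed types whose rounds are the blocks.

By Lemma \ref{lem:restart}(a), Player 1 can use in the true game any strategy of this auxiliary game. By Lemma \ref{lem:restart}(b), any strategy of Player 2 in the true game can be used in the auxiliary game. The same holds with the players exchanged, and the payoff error is uniform in time. So the values, and the amounts that can be guaranteed or defended, are close in the two games. It remains to apply Theorem \ref{thm:MZ}, and to show that the nonrevealing value of a block converges as its length grows.

\section{Nonrevealing games}

Fix finite sets $R,S$, families $z=(z^r)\in\Delta(X)^R$ and $\zeta=(\zeta^s)\in\Delta(Y)^S$, and priors $\mu\in\Delta(R)$, $\nu\in\Delta(S)$. Consider the following $T$-stage game. The pair $(r,s)$ is drawn according to $\mu\otimes\nu$. Player 1 learns $r$ and observes a belief chain with initial law $z^r$. Player 2 learns $s$ and observes an independent belief chain with initial law $\zeta^s$. Actions are monitored through $Q$, and the payoff is the average of $g(x_t,y_t,i_t,j_t)$.

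\begin{defi}
A strategy $\sigma=(\sigma^r)_{r\in R}$ is \emph{nonrevealing} if, against each fixed sequence $(j_1,\dots,j_T)$, the law of $(b_1,\dots,b_T)$ is the same for all types $r$. The definition for Player 2 is symmetric. The \emph{nonrevealing game} is the game restricted to such strategies.
\end{defi}

If $\sigma$ is nonrevealing, then against \emph{any} strategy of Player 2, the joint law of his type, beliefs, draws and signals does not depend on $r$. Indeed, given his type, beliefs and draws, his actions are functions of his past signals. A sequence $(b_1,\dots,b_T)$ is then either incompatible with these functions, or has the same probability as against the fixed sequence of actions that it contains.

When all $z^r$ and $\zeta^s$ have finite support, we define a game with fixed types $G_T(z,\zeta)$. One round consists of $T$ stages with monitoring $Q$. During the round, Player 1 observes stage by stage $|R|$ fresh independent belief chains $(x^r_t)_{t\le T}$, one with each initial law $z^r$. Player 2 likewise observes $|S|$ chains $(y^s_t)_{t\le T}$. This is a finite extensive form in which the types play no role. The action sets $\mathcal I,\mathcal J$ are its sets of pure strategies. The signal of a player is the pure strategy he used, together with his private history in the round. The payoff is
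\[
G^{r,s}(\alpha,\beta)=\E_{\alpha,\beta}\Big[\frac1T\sum_{t=1}^Tg(x^r_t,y^s_t,i_t,j_t)\Big].
\]
Giving each player one chain per type makes the law of the signals independent of the types. For type $r$, the chains other than $x^r$ are merely private draws. So his mixed actions correspond to the strategies $\sigma^r$, with the same payoffs and the same signals for the opponent. By the previous paragraph, the two notions of nonrevealing strategy agree.

\begin{lem}\label{lem:NR}
For all families $z,\zeta$, the nonrevealing game has a value $u_T^{z,\zeta}(\mu,\nu)$, which is $1$-Lipschitz in each prior. For finitely supported families it is the function $u$ of $G_T(z,\zeta)$. Moreover $\|u^{z,\zeta}_{T+1}-u^{z,\zeta}_T\|_\infty\le2/T$, and
\begin{equation}\label{eq:cont}
\|u_T^{z,\zeta}-u_T^{z',\zeta'}\|_\infty\le6\max_r\sqrt{W(z^r,z'^r)}+6\max_s\sqrt{W(\zeta^s,\zeta'^s)}.
\end{equation}
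\end{lem}

\begin{proof}
Let $\sigma'$ be nonrevealing for $z'$. Define a strategy $\sigma$ for $z$ as follows: type $r$ simulates a chain with initial law $z'^r$ by Lemma \ref{lem:sim}, and applies $\sigma'^r$ to it. The signals of Player 2 have the same law under $\sigma^r$ and $\sigma'^r$, so $\sigma$ is nonrevealing. In the same way, a nonrevealing $\tau$ for $\zeta$ gives a nonrevealing $\tau'$ for $\zeta'$.

Run the two simulations independently. The pairs $(\sigma,\tau)$ and $(\sigma',\tau')$ then produce the same actions, so their payoffs differ by at most the right-hand side of \eqref{eq:cont}. The strategy $\sigma$ depends only on $\sigma'$, the strategy $\tau'$ depends only on $\tau$, and the two pairs of families can be exchanged. Hence \eqref{eq:cont} holds both for the lower values and for the upper values. These coincide for finitely supported families, by the identification with $G_T(z,\zeta)$. By density they always coincide.

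The strategy sets do not depend on the priors, which gives the Lipschitz property. A nonrevealing strategy remains so when it is truncated or extended by a fixed action, which gives the bound $2/T$.
\end{proof}

Now let $R\subset Z_1$ and $S\subset Z_2$ be finite. Their elements are themselves laws on beliefs, so we can take $z^r=r$ and $\zeta^s=s$. We denote the resulting function $u_T^{z,\zeta}$ by $\hat v_T$. The next proof adapts the block argument of \cite[Section 5]{GR}.

\begin{pro}\label{pro:vhat}
The functions $\hat v_T$ converge uniformly on $\Delta(R)\times\Delta(S)$ to a Lipschitz function $\hat v$.
\end{pro}

\begin{proof}
By the Lipschitz property, it suffices to prove convergence at priors $(\mu,\nu)$ with full support. We omit them from the notation. Fix $m,T\in d\N^*$, and a nonrevealing strategy $\sigma_0$ which guarantees $\hat v_T-1/T$ in the $T$-stage nonrevealing game. Consider the nonrevealing game whose length $H$ is a multiple of $m+T$, with the blocks \eqref{eq:blocks} for $t_1=1$.

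Given $r$, the belief $x_{t_n}$ has law $z^r$, because $z^rP^d=z^r$. Hence $\Pi(x_{t_n},\cdot)=z^r$ almost surely, and $e\le\delta_m$ in \eqref{eq:e}. Let Player 1 simulate a restarted chain $\tilde x$ by Lemma \ref{lem:restart}(a). He plays a fixed action at idle stages. In each block he applies $\sigma_0$ to $\tilde x$, using fresh draws and only the signals of that block. Call this strategy $\sigma$. Given $r$ and a fixed sequence of actions of Player 2, the signals of Player 2 in the different blocks and idle stages are independent, with laws that do not depend on $r$. So $\sigma$ is nonrevealing.

Let $\tau$ be nonrevealing and fix a block $\B_n$. Let $h$ be the private history of Player 2, including his draws and the belief $y_{t_n+m}$, just before his first action in $\B_n$. Since $\sigma$ is nonrevealing, $(s,h)$ is independent of $r$. Given $(r,s,h)$, the processes $\tilde x$ and $y$ on $\B_n$ are independent belief chains, started from the law $z^r$ and from the point $y_{t_n+m}$. Given $s$, this point has law $\zeta^s$.

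Define a $T$-stage strategy $\tau_n$ as follows. Type $s$, with initial belief $y$, draws $h$ from its conditional law given $s$ and $y_{t_n+m}=y$, and continues as $\tau$ does after $h$. The play on $\B_n$, with $\tilde x$ in place of $x$, has the law of the $T$-stage play under $(\sigma_0,\tau_n)$.

The strategy $\tau_n$ is nonrevealing. Indeed, against a fixed sequence of $T$ actions, it gives Player 1 the signals that he receives on $\B_n$ against $\tau$ if he follows $\sigma$ before $\B_n$ and that sequence on $\B_n$. Their law does not depend on $s$, since $\tau$ is nonrevealing.

The expected average payoff on each block is therefore at least $\hat v_T-1/T-6\sqrt{\delta_m}$. Accounting for the idle stages,
\[
\hat v_H\ge\hat v_T-\frac{2m+1}T-6\sqrt{\delta_m}.
\]
By Lemma \ref{lem:NR}, the lower and upper limits of $(\hat v_T)$ are unchanged along arithmetic progressions. Letting $H\to\infty$ and then $T\to\infty$ gives $\liminf\hat v_T\ge\limsup\hat v_T-6\sqrt{\delta_m}$. Finally let $m\to\infty$.
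\end{proof}

\section{Comparison with a game with fixed types}

We return to the original game at $(p,q)$. Fix the blocks \eqref{eq:blocks} and families $(z^r)_{r\in R}$, $(\zeta^s)_{s\in S}$ of finitely supported laws. Fix a rule which draws $r\in R$ from $(x_t)_{t\le t_1}$ and private randomness, and a rule which draws $s\in S$ from $(y_t)_{t\le t_1}$ and private randomness. Let $\mu,\nu$ be the laws of $r,s$, and let $e_1,e_2$ be the quantities \eqref{eq:e} for the two players. Primed strategies belong to the repeated game $G_T(z,\zeta)$ with priors $(\mu,\nu)$, and $g'_n$ denotes the expected payoff of its $n$-th round.

\begin{pro}\label{pro:transfer}
There are a map $\sigma'\mapsto\sigma$ on the strategies of Player 1 and a map $\tau\mapsto\tau'$ on the strategies of Player 2 such that, for all $\sigma'$, $\tau$ and $n$,
\begin{equation}\label{eq:transfer}
\Big|\frac1T\sum_{t\in\B_n}g_t(\sigma,\tau)-g'_n(\sigma',\tau')\Big|\le6\sqrt{e_1}+6\sqrt{e_2}.
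\end{equation}
There are also maps $\tau'\mapsto\tau$ and $\sigma\mapsto\sigma'$ with the same property.
\end{pro}

\begin{proof}
Fix $i_0\in I$. Given $\sigma'$, the strategy $\sigma$ plays $i_0$ at idle stages and ignores the monitoring signals received there. It draws $r$ at stage $t_1$, and simulates a restarted chain $\tilde x$ by Lemma \ref{lem:restart}(a). It treats $\B_n$ as the $n$-th round of $G_T(z,\zeta)$: it takes $\tilde x$ as the chain of index $r$, draws the other $|R|-1$ chains privately, and follows $\sigma'$ for type $r$.

Given $\tau$, the strategy $\tau'$ of type $s$ joins the chains of index $s$ of the successive rounds into a restarted chain $\tilde y$. From it, Player 2 simulates $(y_t)$ by Lemma \ref{lem:restart}(b). At the first stage of a round he knows the simulated beliefs of the preceding idle stages. He runs these stages privately, choosing each action $j$ according to $\tau$ and drawing his signal from the second marginal of $Q(i_0,j)$. He then follows $\tau$ during the round, with the signals he actually receives. Once his private draws are fixed, this prescribes an element of $\mathcal J$ at each round, as a function of his type and past signals. So $\tau'$ is a strategy of the repeated game, and it does not depend on $\sigma'$.

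Now construct $(r,x,\tilde x)$ by the first simulation and, independently, $(s,\tilde y,y)$ by the second. Let Player 1 play $i_0$ at idle stages and follow $\sigma'$ as above at active stages. Let Player 2 follow $\tau$ with the beliefs $y$, and draw all signals according to $Q$.

The process $y$ has its original law, so $(x,y)$ and the actions are distributed as in the original game under $(\sigma,\tau)$. The processes $\tilde x,\tilde y$ are restarted chains, and the signals of the idle stages are used by Player 2 only. So $(r,s,\tilde x,\tilde y)$ and the actions of the active stages are distributed as in $G_T(z,\zeta)$ under $(\sigma',\tau')$. At an active stage the two payoffs differ by at most $\|x_t-\tilde x_t\|+\|y_t-\tilde y_t\|$, which gives \eqref{eq:transfer}. The last assertion follows by exchanging the players.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:char} follow by choosing $r$ and $s$ close to the long-run types. This is done in Section \ref{app:main}.

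\section{Open questions}

The proof gives no rate of convergence. Proposition \ref{pro:period} and Lemma \ref{lem:type} are qualitative, and the constant in Section \ref{app:MZ} depends on the length of the blocks. We do not know whether the rate is polynomial for observed chains and an arbitrary kernel $Q$.

For one observed chain, Neyman \cite{N08} obtains exactly optimal strategies. One may ask whether a single strategy guarantees the maxmin in the present model. One may also ask whether $\hat v$ can be approximated effectively when the chains are hidden.

The independence of the transitions, and the fact that $Q$ does not depend on the states, are both used in Proposition \ref{pro:transfer}. They allow the two simulations to run separately. We make no claim without these assumptions.

\section{Appendix}

\subsection{Proof of Proposition \ref{pro:period}}\label{app:period}

We combine a maximum principle, of a kind which is classical for equicontinuous Markov operators (see \cite{J}), with the following property of beliefs.

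\begin{lem}\label{lem:loop}
For every $x\in X$ there are $n_0\ge0$ and words $\omega_n$ of length $n_0+nd$ such that $\pi_x(\omega_n)>0$ for all $n$ and $x\cdot\omega_n$ converges.
\end{lem}

\begin{proof}
Put $b=|K|!$. Start from a state in the support of $x$ and follow transitions of positive probability until some state $k$ is repeated. The cycle through $k$ has a length dividing $b$. Reading the observations along this path, we obtain a word $\omega_0$ and a word $\omega$ of length $b$ such that $\chi=xM_{\omega_0}$ and $D=M_\omega$ satisfy $\chi^k>0$ and $D_{kk}>0$. Since $b^2$ divides $d$, it suffices to show that $\chi D^{bn}/\|\chi D^{bn}\|$ converges.

Restrict $D$ to the union of the supports of the vectors $\chi D^n$, $n\ge0$. This does not change these vectors. The restricted matrix has spectral radius $\rho\ge D_{kk}>0$. By the Perron--Frobenius theorem, $Dh=\rho h$ for some nonzero $h\ge0$. For some $n$ we have $\rho^n\chi h=\chi D^nh>0$. Thus $\chi h>0$, and $\rho^{-n}\chi D^n$ stays bounded away from $0$.

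By the same theorem, applied to the irreducible diagonal blocks, each eigenvalue of modulus $\rho$ is $\rho$ times a root of unity of order at most $|K|$. So $\rho^b$ is the only eigenvalue of $D^b$ of maximal modulus. The Jordan decomposition gives $\rho^{-bn}\chi D^{bn}=U(n)+o(1)$, where $U$ is a vector-valued polynomial. This polynomial is nonzero, so the normalized vectors converge to its normalized leading coefficient.
\end{proof}

Let $f$ be $1$-Lipschitz with $|f|\le1$, and put $f_n=P^nf$. These functions are $3$-Lipschitz and bounded by $1$. The sequence $\|f_{n+d}-f_n\|_\infty$ is nonincreasing. Let $c$ be its limit. We show that $c=0$.

By Ascoli's theorem and a diagonal argument, there are $n_j\to\infty$ such that, for every $n\ge0$, $f_{n_j-n}$ converges uniformly to a function $h_n$. Put $\varphi_n=h_n-h_{n+d}$. Then $\varphi_n$ is $6$-Lipschitz, $\|\varphi_n\|_\infty=c$ and $P^n\varphi_n=\varphi_0$. Replacing $f$ by $-f$ if necessary, choose $x$ with $\varphi_0(x)=c$. Since $\varphi_n\le c$, we have $\varphi_n(x\cdot\omega)=c$ for every word $\omega$ of length $n$ with $\pi_x(\omega)>0$.

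Let $x^*$ be the limit given by Lemma \ref{lem:loop}. Then $\varphi_{n_0+nd}(x^*)\to c$. On the other hand, the sums
\[
\sum_{n=0}^{j-1}\varphi_{n_0+nd}(x^*)=h_{n_0}(x^*)-h_{n_0+jd}(x^*)
\]
are bounded. Hence $c=0$.

It follows that any uniform limit point $h$ of $(f_{nd})_n$ satisfies $P^dh=h$. The sequence $\|f_{nd}-h\|_\infty$ is then nonincreasing, so it tends to $0$. As this holds for every such $f$, the measures $P^{nd}(x,\cdot)$ converge in $\Delta(X)$ to a limit $\Pi(x,\cdot)$. By Lemma \ref{lem:K}, the convergence is uniform in $x$ and the limit is $3$-Lipschitz. Passing to the limit in $P^dP^{nd}=P^{nd}P^d=P^{(n+1)d}$ gives $P^d\Pi=\Pi P^d=\Pi$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:MZ}(ii)}\label{app:MZ}

We follow the method of \cite{MZ71,M72}; see also \cite[Section VI.4]{MSZ}. Put $w=MZ(u)$ and fix $\varepsilon\in(0,1)$. By symmetry, it is enough to bound $V_\theta$ from below.

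\medskip
\noindent(1) {\it The cost of revelation.} Write $G(\mu,\nu,\alpha,\beta)=\sum_{r,s}\mu^r\nu^sG^{r,s}(\alpha^r,\beta^s)$. Let $\Lambda(\beta^s)$ be the law of Player 1's signal when he plays uniformly against $\beta^s$, and put
\[
D(\nu,\beta)=\sum_s\nu^s\Big\|\Lambda(\beta^s)-\sum_{s'}\nu^{s'}\Lambda(\beta^{s'})\Big\|.
\]
There is a constant $C$ such that, for all $(\mu,\nu)$, all $\alpha$ optimal in the nonrevealing game at $(\mu,\nu)$, and all $\beta\in\Delta(\mathcal J)^S$,
\begin{equation}\label{eq:pen}
G(\mu,\nu,\alpha,\beta)\ge u(\mu,\nu)-\varepsilon-C\,D(\nu,\beta).
\end{equation}
Indeed, if $D(\nu,\beta)=0$, then $\beta$ becomes nonrevealing after a change outside the support of $\nu$, so that $G\ge u$. The set of such quadruples $(\mu,\nu,\alpha,\beta)$ with $G\le u-\varepsilon$ is compact, so $D$ is at least some $c>0$ on it. Take $C=2/c$.

\medskip
\noindent(2) {\it Splitting.} Given $(\mu,\nu)$, choose a finite convex combination $\mu=\sum_h\lambda_h\mu_h$, with positive weights, which attains $\cav\min(w,u)(\mu,\nu)$. At each point $(\mu_h,\nu)$, the function $\min(w,u)$ equals its concave envelope, which is $w$ by \eqref{eq:MZ}. Thus $w(\mu_h,\nu)\le u(\mu_h,\nu)$ for all $h$, and $\sum_h\lambda_hw(\mu_h,\nu)=w(\mu,\nu)$.

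\medskip
\noindent(3) {\it A reply to a behavior strategy $\tau$.} Player 1 keeps a record. Let $\mu_n,\nu_n$ be the conditional laws of $r,s$ given the record before round $n$. At round $n$ he takes the splitting of step (2) at $(\mu_n,\nu_n)$, draws $h$ with probability $\lambda_h\mu_h^r/\mu_n^r$, and records it. The conditional law of $r$ becomes $\mu'_n=\mu_h$. He then tosses an independent coin and records the result. With probability $\varepsilon$, he plays uniformly and records his signal. Otherwise he plays an optimal nonrevealing family at $(\mu'_n,\nu_n)$, and records neither his action nor his signal.

Given the record, $r$ is independent of the pair formed by $s$ and the private history of Player 2. This follows by induction. The draw of $h$ depends only on $r$ and the record. In a uniform round, the law of both signals given Player 2's action does not depend on $r$. In any other round this is true of Player 2's signal, and Player 1's signal is not recorded. In particular, the draw of $h$ leaves $\nu_n$ unchanged, and $\mu_{n+1}=\mu'_n$.

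Let $\mathcal H_n$ be the record just after the draw of $h$. Let $\beta_n^s$ be the conditional law of Player 2's action at round $n$ given $\mathcal H_n$ and $s$. By Bayes' rule,
\[
\E\big[\|\nu_{n+1}-\nu_n\|\,\big|\,\mathcal H_n\big]=\varepsilon D(\nu_n,\beta_n).
\]
By \eqref{eq:pen} and step (2), the expected payoff of round $n$ given $\mathcal H_n$ is at least $w(\mu'_n,\nu_n)-3\varepsilon-CD(\nu_n,\beta_n)$. Since $w$ is convex in its second variable,
\[
\E\,w(\mu_{n+1},\nu_{n+1})\ge\E\,w(\mu'_n,\nu_n)=\E\,w(\mu_n,\nu_n),
\]
so all these expectations are at least $w(\mu,\nu)$. The martingale $(\nu_n)$ has orthogonal increments, which gives $\sum_n\E\|\nu_{n+1}-\nu_n\|^2\le|S|$. By the Cauchy--Schwarz inequality,
\[
V_\theta(\mu,\nu)\ge w(\mu,\nu)-3\varepsilon-\frac C\varepsilon\sqrt{|S|\max_n\theta_n}.
\]
Let $\max_n\theta_n\to0$, and then $\varepsilon\to0$. \hfill$\Box$

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:char}}\label{app:main}

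Fix $(p,q)$, finite sets $R\subset Z_1$ and $S\subset Z_2$, priors $(\mu,\nu)\in\Delta(R)\times\Delta(S)$, and $\varepsilon>0$.

\medskip
\noindent(1) {\it Choice of the parameters.} We make the following choices in order, each valid for both players.
\begin{itemize}
\item Take $n_0$ such that $\E\,W(\xi_n,\xi_\infty)\le\varepsilon$ for all $n\ge n_0$, and put $t_1=1+n_0d$.
\item Take $m\in d\N^*$ with $\delta_m\le\varepsilon$.
\item Take $T\in d\N^*$ with $m/T\le\varepsilon$ and $\|\hat v_T-\hat v\|_\infty\le\varepsilon$ on $\Delta(R)\times\Delta(S)$.
\item For $r\in R$ and $s\in S$, take finitely supported $z^r,\zeta^s$ with $W(z^r,r)\le\varepsilon$ and $W(\zeta^s,s)\le\varepsilon$.
\end{itemize}
By Lemma \ref{lem:NR}, the nonrevealing value $u$ of $G_T(z,\zeta)$ satisfies
\begin{equation}\label{eq:u}
\|u-\hat v\|_\infty\le\varepsilon+12\sqrt\varepsilon.
\end{equation}

The law of $\xi_{n_0}=\Pi(x_{t_1},\cdot)$ is within $W(\mu,\mu_p)+\varepsilon$ of $\mu$. Using an optimal coupling, draw $r$ from $\xi_{n_0}$ so that $r$ has law $\mu$ and $\E\,W(\xi_{n_0},r)\le W(\mu,\mu_p)+\varepsilon$. Each $t_n$ has the form $1+n'd$ with $n'\ge n_0$, and
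\begin{align*}
\E\,W\big(P^m(x_{t_n},\cdot),z^r\big)&\le\delta_m+\E\,W(\xi_{n'},\xi_{n_0})+\E\,W(\xi_{n_0},r)+\varepsilon\\
&\le W(\mu,\mu_p)+5\varepsilon.
\end{align*}
Draw $s$ in the same way. Put $\ell=m+T$, $\mathcal C_n=\{t_n,\dots,t_{n+1}-1\}$ and
\[
\eta=6\sqrt{W(\mu,\mu_p)+5\varepsilon}+6\sqrt{W(\nu,\nu_q)+5\varepsilon}+2\varepsilon.
\]
For strategies related by either pair of maps in Proposition \ref{pro:transfer}, we obtain
\begin{equation}\label{eq:period}
\Big|\frac1\ell\sum_{t\in\mathcal C_n}g_t(\sigma,\tau)-g'_n(\sigma',\tau')\Big|\le\eta\qquad\text{for all }n.
\end{equation}

\medskip
\noindent(2) {\it The values.} Given $\theta$, put $\theta'_1=\sum_{t<t_2}\theta_t$, and $\theta'_n=\sum_{t\in\mathcal C_n}\theta_t$ for $n\ge2$. Then $\theta'$ is an evaluation and $\max_n\theta'_n\le(t_1+\ell)TV(\theta)$. Replacing $\theta$ by its average on each $\mathcal C_n$ changes it by at most $\ell\,TV(\theta)$ in $L^1$. The stages before $t_1$ have total weight at most $t_1TV(\theta)$. So \eqref{eq:period} gives
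\begin{equation}\label{eq:theta}
\Big|\gamma_\theta(\sigma,\tau)-\sum_n\theta'_n\,g'_n(\sigma',\tau')\Big|\le\eta+(2t_1+\ell)\,TV(\theta).
\end{equation}
Using both pairs of maps, the same bound holds for $|v_\theta(p,q)-V_{\theta'}(\mu,\nu)|$, where $V$ denotes the values of $G_T(z,\zeta)$. By Theorem \ref{thm:MZ}(ii), the lower and upper limits of $v_\theta(p,q)$ as $TV(\theta)\to0$ are both within $\eta$ of $MZ(u)(\mu,\nu)$.

\medskip
\noindent(3) {\it The maxmin and the minmax.} If $\theta$ is uniform on $\{1,\dots,H\}$, the $L^1$-distance from $\theta'$ to the uniform law on $\{1,\dots,\lfloor H/\ell\rfloor\}$ tends to $0$ as $H\to\infty$. By \eqref{eq:theta}, $\gamma_H(\sigma,\tau)$ is then within $\eta+o(1)$ of the average payoff of $(\sigma',\tau')$ over $\lfloor H/\ell\rfloor$ rounds, uniformly in the strategies.

Let $c=\cav\vex u(\mu,\nu)$. By Theorem \ref{thm:MZ}(i), it is the maxmin of $G_T(z,\zeta)$. The first pair of maps shows that Player 1 guarantees $c-\eta$ in the original game. The second pair shows that Player 2 defends $c+\eta$: given $\sigma$, he takes a defending reply $\tau'$ to $\sigma'$ and plays the associated $\tau$.

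Let $c^-$ be the largest number that Player 1 guarantees in the original game, and $c^+$ the smallest number that Player 2 defends. By Definition \ref{def:maxmin}, both exist and $c^-\le c^+$. Therefore
\[
c-\eta\le c^-\le c^+\le c+\eta.
\]
The symmetric statement holds for the minmax, with $\vex\cav u$.

\medskip
\noindent(4) {\it Conclusion.} Use \eqref{eq:u} and the nonexpansiveness of the operators, and let $\varepsilon\to0$. The lower and upper limits of $v_\theta(p,q)$ are within $6\sqrt{W(\mu,\mu_p)}+6\sqrt{W(\nu,\nu_q)}$ of $MZ(\hat v)(\mu,\nu)$. The numbers $c^-$ and $c^+$ are within the same distance of $\cav\vex\hat v(\mu,\nu)$, and similarly for the minmax.

By Lemma \ref{lem:type}, $\mu_p$ and $\nu_q$ are carried by $Z_1$ and $Z_2$, so this distance can be made arbitrarily small. Hence the limit value, the maxmin and the minmax exist, and they satisfy the bounds of Theorem \ref{thm:char}. All the functions $v_\theta$ are $1$-Lipschitz in the law of $(k_1,l_1)$, so the convergence is uniform.

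\medskip
\noindent(5) {\it Correlated initial states.} We use the classical device of moving the correlation into the payoff. Let $\lambda\in\Delta(K\times L)$ be the law of $(k_1,l_1)$. Consider the chains $(k_1,k_t)_t$ and $(l_1,l_t)_t$ with $k_1,l_1$ independent and uniform. Keep the observations $\phi(k_t),\psi(l_t)$, and take the payoff $\lambda(k_1,l_1)\,g(k_t,l_t,i_t,j_t)$. This game belongs to the independent model. It has the same strategies as the correlated game, and all its expected payoffs are those of the correlated game divided by $|K||L|$. The existence statements follow, and uniformity in $\lambda$ follows as in step (4). \hfill$\Box$

\subsection{Proof of Corollary \ref{cor}}

(a) If $\nu_q$ is a Dirac mass, take for $S$ its support. Then $\vex$ is the identity, so Theorem \ref{thm:char} gives $|\underline v(p,q)-\overline v(p,q)|\le12\sqrt{W(\mu,\mu_p)}$ for every finitely supported $\mu\in\Delta(Z_1)$. Let $\mu\to\mu_p$. The other case is symmetric.

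(b) Take for $R$ and $S$ the sets of invariant laws of the recurrence classes, as in Example B. Then $\mu_p$ and $\nu_q$ list the probabilities of the classes under $p$ and $q$. Put $p^*=\lim_tpM^t$ and $q^*=\lim_tqN^t$. The $T$-stage game of Section 5 at $(\mu_p,\nu_q)$ is the original $T$-stage game at $(p^*,q^*)$.

In \cite{GR}, a strategy is nonrevealing when the conditional probabilities of the classes, given the past actions, remain constant. By Bayes' rule, this means that against each fixed sequence of actions, the law of the player's actions is the same for all classes of positive probability. A class of probability zero can imitate another one by private draws. So the two nonrevealing games have the same value.

By \cite[Section 5]{GR}, $\hat v^{GR}(p,q)$ is the limit of these values at $(p^*,q^*)$. Thus $\hat v^{GR}(p,q)=\hat v(\mu_p,\nu_q)$. The map $p\mapsto\mu_p$ is affine, and every splitting of $\mu_p$ lifts to a splitting of $p$, by keeping the conditional laws within the classes fixed. The same holds for $q$. Therefore, as in \cite[Section 6]{GR}, the operators $\cav$ and $\vex$ commute with composition by $(p,q)\mapsto(\mu_p,\nu_q)$. We conclude by Theorem \ref{thm:char} with $(\mu,\nu)=(\mu_p,\nu_q)$. \hfill$\Box$

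\end{document}
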